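# Minimax Regret of Restless Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns restless Multi-Armed Bandits (MABs) whose expected rewards are non-decreasing and concave in time. For this setting, Metelli et al. (2022) proved a regret bound that is at best of order $T^{2/3}$ and is linear in the worst case. Migali et al. (2025) later placed the minimax regret between $\Omega(T^{3/5})$ and $\widetilde{\mathcal O}(T^{7/11})$. We close the gap: with $K$ arms and unit noise, the minimax regret is $\Theta(K^{2/5}T^{3/5})$ for all $2\le K\le T$, with no logarithmic factor. The rate is attained by an optimistic algorithm, `Secant-UCB`, which does not need the horizon. We also determine the dependence on the noise level and on how much the payoffs rise, and we give a tuning that adapts to the instance at a logarithmic cost. For deterministic rewards, we show that the minimax regret is $\Theta\big(K\log(T/K)/\log\log(T/K)\big)$.

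## 1. Introduction

In a stochastic MAB (Lattimore & Szepesvári, 2020), a learner repeatedly chooses one of $K$ arms and sees a noisy reward from that arm alone. In many applications the arms improve with time, whether or not they are chosen, and the improvement gradually slows down. Metelli et al. (2022) formalized this situation as the *restless rising* bandit, in which each payoff (expected reward) is a non-decreasing concave function of the round.

Their main theorem for this setting bounds the regret of the algorithm `R-less-UCB`, for every $q\in[0,1]$, by

$$
\widetilde{\mathcal O}\Big(K(\sigma T)^{\frac23}+K\,T^{\frac{2q}{1+q}}\,\Upsilon_{\boldsymbol\mu}\big(\lceil T/K\rceil,q\big)^{\frac1{1+q}}\Big).\tag{1}
$$

Here $\sigma$ is the noise level and $\Upsilon_{\boldsymbol\mu}$ is the cumulative increment, recalled in Section 3. The second term can be linear in $T$ even when all payoffs are straight lines. Migali et al. (2025) obtained a worst-case upper bound of order $\widetilde{\mathcal O}(T^{7/11})$ and a lower bound of order $\Omega(T^{3/5})$. To our knowledge, these are the best bounds available.

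Our aim is to find the exact rate. The analysis behind (1) charges each extrapolation error to the *slope* of a payoff. We charge it to the *decrease of the slope*, a quantity that telescopes over time. To make this work with noise, we build an estimator that uses the actual pull times and still concentrates.

**Original Contribution.** We prove the following results for restless rising bandits.

- For deterministic rewards, the minimax regret is $\Theta\big(K\frac{\log(T/K)}{\log\log(T/K)}\big)$ (Theorems 4.1 and 4.2).
- If no payoff rises by more than $V$, then `Secant-UCB` has expected regret
$$\mathcal O\Big(\sigma^{4/5}V^{1/5}K^{2/5}T^{3/5}+\sigma\sqrt{KT}+K\log\tfrac{2T}{K}\Big).$$
This is our main result (Theorem 4.3). The choice $V=1$ is always allowed. The bound is optimal up to a universal constant whenever $(K/T)^{1/3}\le\sigma\le(T/K)^{1/2}$ (Corollary 4.7).
- A second tuning uses no information about the payoffs. Its high-probability regret bound depends on their curvature, and it has the optimal dependence on the cumulative increment up to logarithms (Theorem 4.4 and Corollary 4.5).

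| Work | Upper bound ($\sigma=1$) | Lower bound |
|---|---|---|
| Metelli et al. (2022) | Equation (1), between $T^{2/3}$ and $T$ | none |
| Besbes et al. (2014), applied to this class | $\widetilde{\mathcal O}(T^{2/3})$ | none for this class |
| Migali et al. (2025) | $\widetilde{\mathcal O}(T^{7/11})$ | $\Omega(T^{3/5})$ |
| This paper | $\mathcal O(K^{2/5}T^{3/5})$ | $\Omega(K^{2/5}T^{3/5})$ |

*Table 1. Regret of stochastic restless rising bandits. For earlier work, only the order in $T$ is shown.*

## 2. Related Works

**Rising Bandits.** Linear extrapolation of a concave payoff as an optimistic estimate appears in Heidari et al. (2016) for deterministic rested arms, and in Metelli et al. (2022) for stochastic arms. In the restless case, the latter authors note that dividing by differences of pull times creates a correlation that obstructs concentration. They therefore divide by pull counts, which increases the bias, and keep the time-based version as a heuristic. The $T^{7/11}$ bound of Migali et al. (2025) comes from a budgeted exploration algorithm. The $T^{3/5}$ lower bound is theirs. We include a proof only to have it in our normalization, with all parameters explicit. Rested rising bandits behave differently, as their worst-case regret is linear (Fiandri et al., 2024).

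**Non-Stationary Bandits.** Under a variation budget alone, the optimal order is $T^{2/3}$ (Besbes et al., 2014). The exponent $3/5$ is known under smoothness assumptions. Jia et al. (2023) prove $\widetilde{\mathcal O}(K^{4/5}T^{3/5})$ for payoffs with Lipschitz derivative, and Suk (2024) proves $\widetilde{\mathcal O}(K^{2/5}T^{3/5})$ when the gap functions are $2$-Hölder. These theorems do not cover concave payoffs, which may have arbitrarily many kinks.

**Multiscale Methods.** We borrow three further ideas.

- Taking the smallest of many upper confidence bounds is the principle of `RAW-UCB` (Seznec et al., 2020) and of shape-restricted confidence bands (Dümbgen, 2003).
- Removing logarithms by letting the confidence depend on the scale, and paying for failures of optimism in expectation, comes from `MOSS` (Audibert & Bubeck, 2009).
- Refining a dyadic partition only where the error is large goes back to Birman & Solomjak (1967).

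## 3. Problem Setting

Let $2\le K\le T$ and $[n]=\{1,\dots,n\}$. Arm $i\in[K]$ has an unknown payoff $\mu_i:[T]\to[0,1]$, fixed in advance. In round $t$, the learner pulls an arm $I_t$ and observes $R_t=\mu_{I_t}(t)+X_t$. Let $\mathcal F_{t-1}$ be generated by $I_1,R_1,\dots,I_{t-1},R_{t-1},I_t$. The noise is $\sigma^2$-subgaussian for a known $\sigma\ge0$:
$$\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
In our results, $\mathcal O$, $\Omega$ and $\Theta$ hide universal constants only, while $\widetilde{\mathcal O}$ also hides logarithms.

**Rising Bandits.** Write $\gamma_i(t)=\mu_i(t+1)-\mu_i(t)$ for the increments, and set $\gamma_i(t)=\gamma_i(T-1)$ for $t\ge T$. An instance is *rising* if it satisfies the two assumptions below, which are in force throughout.

**Assumption 3.1 (Non-Decreasing Payoff).** $\gamma_i(t)\ge0$ for all $i$ and $t$.

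**Assumption 3.2 (Concave Payoff).** $\gamma_i(t+1)\le\gamma_i(t)$ for all $i$ and $t$.

**Learning Problem.** Fix $i_t^*\in\arg\max_i\mu_i(t)$. The pseudo-regret and the expected regret of a policy $\pi$ are
$$\overline R_{\boldsymbol\mu}(\pi,T)=\sum_{t=1}^T\big(\mu_{i_t^*}(t)-\mu_{I_t}(t)\big),\qquad R_{\boldsymbol\mu}(\pi,T)=\mathbb E\big[\overline R_{\boldsymbol\mu}(\pi,T)\big].$$

**Problem Characterization.** The cumulative increment of Metelli et al. (2022) is $\Upsilon_{\boldsymbol\mu}(M,q)=\sum_{l=1}^{M-1}\max_i\gamma_i(l)^q$. We also use the *rise* and, for $1\le\tau<T$, the *curvature at scale $\tau$*:
$$V_{\boldsymbol\mu}=\max_i\big(\mu_i(T)-\mu_i(1)\big),\qquad \kappa_{i,\tau}=\tau\big(\gamma_i(\tau)-\gamma_i(2\tau)\big),\qquad \Gamma_\tau=\sum_{i=1}^K\sqrt{\kappa_{i,\tau}}.$$
By concavity, $\tau\gamma_i(\tau)\le\mu_i(\tau+1)-\mu_i(1)$. Hence

$$
0\le\kappa_{i,\tau}\le\tau\gamma_i(\tau)\le V_{\boldsymbol\mu}\le\min\{1,\Upsilon_{\boldsymbol\mu}(T,1)\}.\tag{2}
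$$

## 4. Tight Regret for Rising Restless Bandits

We first treat deterministic rewards, where the charging argument is easiest to see. All proofs are in Appendix A.

### 4.1. Deterministic Setting

For $\sigma=0$, the algorithm of Metelli et al. (2022) turns out to be optimal already. If the last two pulls of arm $i$ were at rounds $s'<s$, then `R-less-UCB` uses the index
$$B_i(t)=\mu_i(s)+(t-s)\,\frac{\mu_i(s)-\mu_i(s')}{s-s'}.$$
The index is $+\infty$ until the arm has been pulled twice, and an arm of largest index is played. We break the initial ties so that arm $i$ is pulled at rounds $i$ and $K+i$.

**Regret Analysis.** The original bound is $2K+KT^{\frac q{1+q}}\Upsilon_{\boldsymbol\mu}(\lceil T/K\rceil,q)^{\frac1{1+q}}$, which is polynomial in $T$ in the worst case. It can be replaced by the following.

**Theorem 4.1.** *Let $\sigma=0$ and $T\ge16K$. On every rising instance, `R-less-UCB` has regret*
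$$\mathcal O\left(K\,\frac{\log(T/K)}{\log\log(T/K)}\right).$$

**Theorem 4.2.** *Let $\sigma=0$, and let $n\ge1$ be an integer with $K(8n)^n\le T$. Every policy, possibly randomized, has expected regret at least $(K-1)n/8$ on some rising instance.*

For $T\ge16K$, the largest admissible $n$ is $\Theta\big(\log(T/K)/\log\log(T/K)\big)$, so the two theorems match.

### 4.2. Stochastic Setting

With noise, each endpoint of the secant must be an average of several rewards. We select these rewards using a fixed dyadic grid of rounds.

**Phases and Cells.** Let $\tau_0$ be the smallest power of two with $\tau_0\ge K$. For $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, *phase* $\tau$ consists of the rounds $\tau+1,\dots,2\tau$. Let $D=\log_2\tau$. At *depth* $d\in\{0,\dots,D\}$, the phase is divided into $2^d$ *cells* of width $w=\tau2^{-d}$:
$$C_{d,m}=\{\tau+(m-1)w+1,\dots,\tau+mw\},\qquad m\in[2^d].$$
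The last phase is divided in the same way, and no pull occurs after round $T$. Sums over $\tau$ range over the phases with $\tau<T$.

**Estimator.** Fix an arm $i$, a depth $d$ and an integer window $h\ge1$. A cell is *full* if it contains at least $h$ pulls of arm $i$. For a full cell $m$, let $S_m$ be the set of rounds of its first $h$ pulls of arm $i$, and let
$$\bar t_m=\frac1h\sum_{s\in S_m}s,\qquad \bar R_m=\frac1h\sum_{s\in S_m}R_s.$$
The *anchor* of cell $m$ is the last full cell $m'\le m-2$ of the same phase and depth, if there is one.

Let $t\in C_{d,m}$. If the cell contains fewer than $h$ pulls of arm $i$ before round $t$, set $\widehat\mu_i^{d,h}(t)=+\infty$. Otherwise, set

$$
\widehat\mu_i^{d,h}(t)=\bar R_m+(t-\bar t_m)\,\widehat\gamma_m,\qquad
\widehat\gamma_m=\begin{cases}\dfrac{\bar R_m-\bar R_{m'}}{\bar t_m-\bar t_{m'}}&\text{if $m$ has anchor $m'$,}\\[2mm] V/\tau&\text{if $m$ has no anchor,}\end{cases}\tag{3}
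$$

where $V\in[V_{\boldsymbol\mu},1]$ is an input.

The denominator in (3) is random and correlated with the rewards. However, at least one whole cell separates $m'$ from $m$. So the ratio $(t-\bar t_m)/(\bar t_m-\bar t_{m'})$ is at most $1$ on every sample path, and it is enough to control the two averages separately.

**Exploration Index.** Each phase has a base accuracy $\epsilon>0$. Its *levels* are the integers $k\ge0$ with $\Delta_k:=2^k\epsilon\le1$. Level $k$ has a root depth $d_k\le D$ and confidence parameters $\ell_{k,d}\ge1$. Define

$$
h_{k,d}=\left\lfloor\frac{2\sigma^2\ell_{k,d}}{\Delta_k^2}\right\rfloor+1,\qquad
B_i(t)=\min_{k}\ \min_{d_k\le d\le D}\Big\{\widehat\mu_i^{d,h_{k,d}}(t)+3\Delta_k\Big\},\tag{4}
$$

with $B_i(t)=+\infty$ if there are no levels.

> **Algorithm 1: `Secant-UCB`**
>
> **Input:** $K$, $\sigma$, $V$, and a tuning $(\epsilon,d_k,\ell_{k,d})$ for each phase.
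>
> 1. Play arbitrarily in rounds $1,\dots,\tau_0$.
> 2. In every later round $t$, compute (4) for the current phase, pull $I_t\in\arg\max_iB_i(t)$, and observe $R_t$.

Each estimator needs only the running sums of its current cell and the averages of its last two earlier full cells. A round therefore takes $\mathcal O(K\log^2t)$ time and memory under both tunings below.

**Regret Analysis.** The *minimax tuning* of phase $\tau$ is

$$
\begin{gathered}
\epsilon=\max\Big\{\sigma^{4/5}V^{1/5}(K/\tau)^{2/5},\ \sigma\sqrt{K/\tau},\ K/\tau\Big\},\\
d_k=\min\{d\ge0:4^d\Delta_k\ge V\},\qquad \ell_{k,d}=1+k+(d-d_k).
\end{gathered}\tag{5}
$$

Since $V/\Delta_k\le\tau$, we do have $d_k\le D$.

**Theorem 4.3 (Main Result).** *Let $\sigma\ge0$ and $V\in[0,1]$. For every $T\ge K$ and every rising instance with $V_{\boldsymbol\mu}\le V$, `Secant-UCB` with tuning (5) has expected regret*
$$\mathcal O\Big(\sigma^{4/5}V^{1/5}K^{2/5}T^{3/5}+\sigma\sqrt{KT}+K\log\frac{2T}K\Big).$$

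With $V=1$, the algorithm uses the same information as `R-less-UCB`. For $\sigma\le1$, its bound is $\mathcal O(K(\sigma T)^{2/3}+K\log T)$ on every instance, so the $\Upsilon_{\boldsymbol\mu}$ term of (1) is not needed at all. For constant $\sigma$, it also improves the first term of (1) polynomially in both $K$ and $T$.

Easier instances can be exploited without knowing $V_{\boldsymbol\mu}$. For $\delta\in(0,1)$, the *adaptive tuning* is

$$
V=1,\qquad\epsilon=K/\tau,\qquad d_k=0,\qquad\ell_{k,d}=\log(12\tau^4/\delta).\tag{6}
$$

**Theorem 4.4.** *Let $\Lambda=\log(T/\delta)$. On every rising instance, with probability at least $1-\delta$, `Secant-UCB` with tuning (6) has pseudo-regret*
$$\mathcal O\Big((\sigma^2\Lambda)^{2/5}\sum_\tau\Gamma_\tau^{2/5}\tau^{3/5}+\sigma\Lambda\sqrt{KT}+K\log\frac{2T}K\Big).$$

**Corollary 4.5.** *For all $q\in[1/2,1]$, the first term in Theorem 4.4 is*
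$$\mathcal O\Big((\sigma^2K\Lambda)^{2/5}\min\Big\{V_{\boldsymbol\mu}^{1/5}T^{3/5},\ T^{\frac45-\frac1{5q}}\,\Upsilon_{\boldsymbol\mu}(T,q)^{\frac1{5q}}\Big\}\Big).$$

**Example.** Let $\sigma=1$. Affine payoffs have $\Gamma_\tau=0$, so Theorem 4.4 gives the stationary rate $\widetilde{\mathcal O}(\sqrt{KT})$. If instead $\gamma_i(l)\le l^{-c}$, then (2) gives $\Gamma_\tau\le K\min\{1,\tau^{(1-c)/2}\}$. Table 2 shows the resulting orders.

| | $c\le1$ | $1\le c\le\frac32$ | $\frac32\le c\le2$ | $c\ge2$ |
|---|---|---|---|---|
| Equation (1), best $q$ | $T$ | $T^{2/(1+c)}$ | $T^{2/(1+c)}$ | $T^{2/3}$ |
| Theorem 4.4 | $T^{3/5}$ | $T^{(4-c)/5}$ | $T^{1/2}$ | $T^{1/2}$ |

*Table 2. Order in $T$, up to logarithms, when $\gamma_i(l)\le l^{-c}$.*

### 4.3. Optimality

The next statement is a version of the lower bound of Migali et al. (2025).

**Theorem 4.6.** *Let $V\in[0,1]$ and $\sqrt{K/T}\le\sigma\le\sqrt{T/K}$. For every policy $\pi$, there is a rising instance with $\mathcal N(0,\sigma^2)$ noise and $\Upsilon_{\boldsymbol\mu}(T,1)\le V$ such that*
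$$R_{\boldsymbol\mu}(\pi,T)\ge\frac1{64}\max\Big\{\sigma^{4/5}V^{1/5}K^{2/5}T^{3/5},\ \sigma\sqrt{KT}\Big\}.$$

If $\sigma\ge(K/T)^{1/3}$, then $\sigma\sqrt{KT}\ge K(T/K)^{1/6}$, which absorbs the last term of Theorem 4.3. Together with (2), the two theorems give the exact rate.

**Corollary 4.7 (Minimax Regret).** *Let $2\le K\le T$, $V\in[0,1]$ and $(K/T)^{1/3}\le\sigma\le(T/K)^{1/2}$. Over rising instances with $\sigma^2$-subgaussian noise,*
$$\inf_\pi\ \sup_{V_{\boldsymbol\mu}\le V}R_{\boldsymbol\mu}(\pi,T)=\Theta\Big(\sigma^{4/5}V^{1/5}K^{2/5}T^{3/5}+\sigma\sqrt{KT}\Big).$$
*The same holds under the constraint $\Upsilon_{\boldsymbol\mu}(T,1)\le V$. In particular, for $\sigma=1$, the minimax regret over all rising instances is $\Theta(K^{2/5}T^{3/5})$.*

**Remark (About the Cumulative Increment).** The exponents in Corollary 4.5 cannot be improved either. Given $q\in[1/2,1]$ and $0\le U\le T^{1-q}$, apply Theorem 4.6 with $V=U^{1/q}T^{1-1/q}$. By Hölder's inequality, the resulting instance has $\Upsilon_{\boldsymbol\mu}(T,q)\le T^{1-q}V^q=U$. The regret on it is at least $\frac1{64}(\sigma^2K)^{2/5}T^{\frac45-\frac1{5q}}U^{\frac1{5q}}$.

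## 5. Discussion and Conclusions

We determined the minimax regret of restless rising bandits up to universal constants, both without noise and in the noise range of Corollary 4.7. In both cases, the upper bound rests on the fact that a secant overestimates a concave payoff only when the slope has dropped.

Our results are theoretical and concern the restless model only. We did not determine whether the logarithms in Theorem 4.4 are necessary for adaptation. For very small positive $\sigma$, the additive term $K\log(2T/K)$ may also be improvable, as Theorem 4.1 suggests.

## References

- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- Besbes, O., Gur, Y., and Zeevi, A. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
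- Birman, M. S. and Solomjak, M. Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 1967.
- Dümbgen, L. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 2003.
- Fiandri, M., Metelli, A. M., and Trovò, F. Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446, 2024.
- Heidari, H., Kearns, M., and Roth, A. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
- Jia, S., Xie, Q., Kallus, N., and Frazier, P. I. Smooth non-stationary bandits. arXiv:2301.12366, 2023.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Metelli, A. M., Trovò, F., Pirola, M., and Restelli, M. Stochastic rising bandits. *ICML*, 2022. arXiv:2212.03798.
- Migali, C., Mussi, M., Genalti, G., and Metelli, A. M. Tightening regret lower and upper bounds in restless rising bandits. *NeurIPS*, 2025.
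- Seznec, J., Ménard, P., Lazaric, A., and Valko, M. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020.
- Suk, J. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.

## A. Proofs and Derivations

### A.1. Proofs of Section 4.1

**Proof of Theorem 4.1.** By concavity, $B_i(t)\ge\mu_i(t)$ for every arm. So the regret of round $t$ is at most $\min\{1,B_{I_t}(t)-\mu_{I_t}(t)\}$.

Fix an arm $i$, pulled at rounds $t_1<t_2<\cdots$. For $j\ge2$, consider the line through $(t_{j-1},\mu_i(t_{j-1}))$ and $(t_j,\mu_i(t_j))$. Let $g_j$ be its slope and $c_j$ its value at $1$. Concavity gives $c_j\ge\mu_i(1)\ge0$, and monotonicity gives $c_j\le1$.

For $j\ge3$, lines $j-1$ and $j$ meet at $t_{j-1}$. Therefore
$$c_j-c_{j-1}=(t_{j-1}-1)(g_{j-1}-g_j)\ge0.$$
Setting $\rho_j=(t_j-1)/(t_{j-1}-1)>1$, we obtain
$$B_i(t_j)-\mu_i(t_j)=(t_j-t_{j-1})(g_{j-1}-g_j)=(\rho_j-1)(c_j-c_{j-1}).$$

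Fix $\rho>1$. The pulls with $\rho_j\le\rho$ cost at most $\rho\sum_j(c_j-c_{j-1})\le\rho$ in total. Since $t_2-1\ge K$, we have $\prod_{j\ge3}\rho_j\le T/K$. Hence at most $\log(T/K)/\log\rho$ pulls have $\rho_j>\rho$, and each costs at most $1$. Summing over the arms, the regret is at most
$$K\Big(2+\rho+\frac{\log(T/K)}{\log\rho}\Big).$$
Choose $\rho=\sqrt{\log(T/K)}$. ∎

**Proof of Theorem 4.2.** Let $u_0=0$ and $u_j=K(8n)^{j-1}$ for $j\in[n+1]$, so that $u_{n+1}\le T$. Let $f$ be the continuous function with $f(0)=0$, slope $1/(4nu_j)$ on $[u_{j-1},u_j]$ for $j\in[n]$, and slope $0$ after $u_n$. It is non-decreasing, concave and at most $1/4$.

In the base instance, arm $1$ has payoff $1/2$ and all other arms have payoff $f$. For $i\ge2$ and $j\in[n]$, let $E_{i,j}$ be the event that arm $i$ is not pulled in $(u_j,u_{j+1}]$. Each pull of an arm $i\ge2$ costs at least $1/4$. So if every $E_{i,j}$ has probability at most $1/2$, the expected regret is at least $(K-1)n/8$.

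Otherwise, fix $(i,j)$ with $\Pr(E_{i,j})>1/2$. For $t>u_j$, change the payoff of arm $i$ to
$$\min\Big\{1,\ f(u_j)+\frac{t-u_j}{4nu_j}\Big\}.$$
The new instance is rising. The observations in the two instances agree until arm $i$ is pulled after $u_j$, so $E_{i,j}$ has the same probability in both.

By concavity, $f(u_j)\ge1/(4n)$. Hence the new payoff equals $1$ for $t\ge4nu_j=u_{j+1}/2$. On $E_{i,j}$, the learner thus loses at least $1/2$ in each of $u_{j+1}/2$ rounds. The expected regret is at least $u_{j+1}/8\ge Kn$. ∎

### A.2. Proofs of Section 4.2

The argument has three steps:

1. Lemma A.1 shows that the noise-free estimator is optimistic, and that few cells have a large bias.
2. Lemma A.2 controls the noise, whichever anchor is selected.
3. Lemma A.3 bounds the regret of a phase by counting the cells in which the bias or the noise is large.

In the first two lemmas, fix a phase $\tau<T$, an arm $i$, a depth $d$ and a window $h$, and let $w=\tau2^{-d}$. Let $\bar\mu_m$, $\widetilde\gamma_m$ and $\widetilde\mu(t)$ be obtained from $\bar R_m$, $\widehat\gamma_m$ and $\widehat\mu(t)=\widehat\mu_i^{d,h}(t)$ by replacing each $R_s$ with $\mu_i(s)$. For a full cell $m$, define
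$$b_m=\begin{cases}w\big(\gamma_i(\tau+(m'-1)w)-\gamma_i(\tau+mw)\big)&\text{if $m$ has anchor $m'$,}\\ V2^{-d}&\text{if $m$ has no anchor.}\end{cases}$$

**Lemma A.1 (Bias).** *Let $V\ge V_{\boldsymbol\mu}$. The following hold on every sample path.*

*(i) If $t\in C_{d,m}$ and $\widehat\mu(t)<\infty$, then $0\le\widetilde\mu(t)-\mu_i(t)\le b_m$.*

*(ii) For every $\Delta>0$, the number of full cells with $b_m>\Delta$ is at most*
$$\frac{3\kappa_{i,\tau}2^{-d}}\Delta+2\cdot\mathbb 1\{V2^{-d}>\Delta\}.$$

*Proof.* (i) Every $s\in S_m$ satisfies $\tau<s<t\le\tau+mw$. By concavity and (2),
$$(t-s)\,\gamma_i(\tau+mw)\le\mu_i(t)-\mu_i(s)\le(t-s)\,V/\tau.$$
Averaging over $S_m$ gives

$$
(t-\bar t_m)\,\gamma_i(\tau+mw)\le\mu_i(t)-\bar\mu_m\le(t-\bar t_m)\,V/\tau.\tag{7}
$$

Since $0<t-\bar t_m\le w$ and $\gamma_i\ge0$, this proves the claim when there is no anchor.

Suppose now that $m$ has anchor $m'$. The function $g(x)=\mu_i(x)-\bar\mu_m-(x-\bar t_m)\widetilde\gamma_m$ is concave, and it has mean zero on both $S_{m'}$ and $S_m$. So there are $s'\in S_{m'}$ and $s\in S_m$ with $g(s')\ge0\ge g(s)$. As $s'<s<t$, concavity gives $g(t)\le g(s)\le0$. This says that $\widetilde\mu(t)\ge\mu_i(t)$.

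For all $s'\in S_{m'}$ and $s\in S_m$, we also have $\mu_i(s)-\mu_i(s')\le(s-s')\gamma_i(\tau+(m'-1)w)$. Averaging over these pairs gives $\widetilde\gamma_m\le\gamma_i(\tau+(m'-1)w)$. With the left inequality of (7), this yields $\widetilde\mu(t)-\mu_i(t)\le b_m$.

(ii) Let $m_1<m_2<\cdots$ be the full cells. For $r\ge3$ we have $m_{r-2}\le m_r-2$, so $m_r$ has an anchor $m_r'\ge m_{r-2}$. Thus at most two full cells have no anchor. They account for the second term.

Among the anchored full cells, the index intervals $[m_r',m_r]$ and $[m_p',m_p]$ are disjoint whenever $p\ge r+3$. Each index therefore lies in at most three of them. Let $a_n=\gamma_i(\tau+(n-1)w)-\gamma_i(\tau+nw)\ge0$. An anchored cell has $b_m=w\sum_{n=m'}^ma_n$, so
$$\sum_{m\text{ full and anchored}}b_m\le3w\sum_{n=1}^{2^d}a_n=3w\big(\gamma_i(\tau)-\gamma_i(2\tau)\big)=3\kappa_{i,\tau}2^{-d}.$$
At most $3\kappa_{i,\tau}2^{-d}/\Delta$ of these non-negative terms exceed $\Delta$. ∎

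**Lemma A.2 (Concentration).** *For every cell $m$, there is a random variable $Y_m\ge0$ such that $|\widehat\mu(t)-\widetilde\mu(t)|\le3Y_m$ for all $t\in C_{d,m}$ with $\widehat\mu(t)<\infty$. Moreover, if $\Delta>0$, $\ell\ge1$ and $h\Delta^2\ge2\sigma^2\ell$, then*
$$\Pr(Y_m>\Delta)\le6e^{-\ell},\qquad\mathbb E\big[(Y_m-\Delta)^+\big]\le3\Delta e^{-\ell}.$$

*Proof.* The case $\sigma=0$ is trivial, so let $\sigma>0$. Let $\xi_s$ be the indicator that round $s$ is one of the first $h$ pulls of arm $i$ in its cell. It is $\mathcal F_{s-1}$-measurable. For every cell $n$, full or not, let
$$Z_n=\frac1h\sum_{s\in C_{d,n},\,s\le T}\xi_sX_s.$$
Iterated conditioning gives $\mathbb E\exp\big(\lambda hZ_n-\frac{\lambda^2\sigma^2}2\sum_s\xi_s\big)\le1$, where the sum is over the same rounds. That sum is at most $h$, so $\mathbb Ee^{\lambda hZ_n}\le e^{\lambda^2\sigma^2h/2}$. By the Chernoff bound,

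$$
\Pr(|Z_n|>x)\le2e^{-hx^2/(2\sigma^2)}\qquad\text{for all }x>0.\tag{8}
$$

Define
$$Y_m=\max\Big\{|Z_m|,\ \max_{1\le r\le m-2}\frac{|Z_{m-1-r}|}r\Big\},$$
where an empty maximum is zero. Let $\widehat\mu(t)$ be finite. If there is no anchor, then $\widehat\mu(t)-\widetilde\mu(t)=Z_m$. If the anchor is $m'=m-1-r$, then
$$\widehat\mu(t)-\widetilde\mu(t)=(1+\theta)Z_m-\theta Z_{m'},\qquad 0<\theta=\frac{t-\bar t_m}{\bar t_m-\bar t_{m'}}\le\frac w{rw}=\frac1r.$$
In both cases the absolute value is at most $3Y_m$.

For $y\ge1$, a union bound with (8) gives
$$\Pr(Y_m>y\Delta)\le2e^{-\ell y^2}+2\sum_{r\ge1}e^{-\ell y^2r^2}\le2e^{-\ell y^2}\Big(1+\frac1{1-e^{-1}}\Big)\le6e^{-\ell y^2}.$$
Taking $y=1$ proves the first bound. For the second,
$$\mathbb E[(Y_m-\Delta)^+]=\Delta\int_1^\infty\Pr(Y_m>y\Delta)\,dy\le6\Delta\int_1^\infty ye^{-\ell y^2}dy\le3\Delta e^{-\ell}.\qquad∎$$

We now apply both lemmas to each triple $(i,k,d)$ with $d_k\le d\le D$, using the window $h_{k,d}$. By (4), Lemma A.2 applies with $\Delta=\Delta_k$ and $\ell=\ell_{k,d}$. Within a phase, we use the following notation.

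- A depth-$d$ cell $m$ is *spoiled* for $(i,k)$ if it is full and $\max\{b_m,Y_m\}>\Delta_k$. The number of such cells is $Q_{i,k,d}$.
- $Y_{i,k,d}(t)$ is the variable $Y_m$ of the depth-$d$ cell that contains $t$.
- $N_{i,k}$ is the number of rounds with $I_t=i$ and $B_i(t)-\mu_i(t)>7\Delta_k$.

**Lemma A.3 (Regret of a Phase).** *Let $V\ge V_{\boldsymbol\mu}$. On every sample path, the pseudo-regret of phase $\tau$ is at most*

$$
\underbrace{3\sum_t\sum_k\sum_{d=d_k}^D\big(Y_{i_t^*,k,d}(t)-\Delta_k\big)^+}_{\text{(a)}}+7\tau\epsilon+\underbrace{7\sum_k\Delta_k\sum_{i=1}^KN_{i,k}}_{\text{(b)}},\tag{9}
$$

*where $t$ ranges over the rounds $t\le T$ of the phase. Furthermore,*

$$
N_{i,k}\le2^{d_k}h_{k,d_k}+2\sum_{d=d_k}^{D-1}Q_{i,k,d}\,h_{k,d+1}.\tag{10}
$$

*Proof.* Since $B_{i_t^*}(t)\le B_{I_t}(t)$ and the payoffs lie in $[0,1]$, the regret of round $t$ is at most
$$\big(\mu_{i_t^*}(t)-B_{i_t^*}(t)\big)^++\min\big\{1,(B_{I_t}(t)-\mu_{I_t}(t))^+\big\}.$$
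By Lemmas A.1(i) and A.2, each term in the minimum (4) is at least $\mu_i(t)-3(Y_{i,k,d}(t)-\Delta_k)$. So the first summands add up to at most (a).

For the second summand, every $x\in[0,+\infty]$ satisfies
$$\min\{1,x\}\le7\epsilon+7\sum_k\Delta_k\,\mathbb 1\{x>7\Delta_k\}.$$
Indeed, if exactly $j$ of the indicators equal one, the right side is $7\cdot2^j\epsilon$. Either $j$ is a level, in which case $x\le7\cdot2^j\epsilon$, or $2^j\epsilon>1$. Summing over $t$ proves (9).

To prove (10), take a round $t$ counted by $N_{i,k}$. Let $d$ be the smallest depth in $\{d_k,\dots,D\}$ with $\widehat\mu_i^{d,h_{k,d}}(t)=+\infty$. It exists because the cell of $t$ at depth $D$ is $\{t\}$. Then $t$ is one of the first $h_{k,d}$ pulls of arm $i$ in its depth-$d$ cell. In particular, the case $d=d_k$ covers at most $2^{d_k}h_{k,d_k}$ rounds.

If $d>d_k$, the estimator at depth $d-1$ is finite, so the parent cell is full. The parent must be spoiled. Otherwise, Lemmas A.1(i) and A.2 would give
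$$B_i(t)\le\mu_i(t)+\Delta_k+3\Delta_k+3\Delta_k,$$
and $t$ would not be counted by $N_{i,k}$. Each spoiled cell at depth $d-1$ has two children, and each child contributes at most $h_{k,d}$ such rounds. Summing over the depths proves (10). ∎

**Proof of Theorem 4.3.** We show that phase $\tau$ has expected regret $\mathcal O(\tau\epsilon)$. Throughout, write $u=d-d_k$.

*Term (a).* The arm $i_t^*$ and the cell containing $t$ are deterministic. So Lemma A.2 gives
$$\mathbb E[\text{(a)}]\le9\tau\sum_{k\ge0}\sum_{u\ge0}2^k\epsilon\,e^{-1-k-u}\le20\,\tau\epsilon.$$

*Term (b).* Let $M_k=2^{d_k}$ and $H_k=1+2\sigma^2(1+k)/\Delta_k^2$. By (4) and (5),
$$V/\Delta_k\le M_k^2,\qquad M_k\le1+2\sqrt{V/\Delta_k},\qquad h_{k,d}\le(1+u)H_k.$$

Apply Lemma A.1(ii), using $\kappa_{i,\tau}\le V$ and $\mathbb 1\{x>1\}\le x$ for $x\ge0$. The number of full cells with $b_m>\Delta_k$ is at most
$$5V2^{-d}/\Delta_k\le5M_k2^{-u}.$$
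By Lemma A.2, the expected number of cells with $Y_m>\Delta_k$ is at most
$$2^d\cdot6e^{-1-k-u}\le3M_k(2/e)^u.$$
Hence $\mathbb E[Q_{i,k,d}]\le8M_k(3/4)^u$, and (10) gives
$$\mathbb E[N_{i,k}]\le M_kH_k\Big(1+16\sum_{u\ge0}(2+u)(3/4)^u\Big)=321\,M_kH_k.$$

Since $\Delta_k=2^k\epsilon\le1$, summing over the levels yields
$$
\begin{aligned}
\sum_k\Delta_kM_kH_k&\le\sum_k\big(\Delta_k+2\sqrt{V\Delta_k}\big)+2\sigma^2\sum_k(1+k)\Big(\frac1{\Delta_k}+\frac{2\sqrt V}{\Delta_k^{3/2}}\Big)\\
&=\mathcal O\Big(1+\frac{\sigma^2}\epsilon+\frac{\sigma^2\sqrt V}{\epsilon^{3/2}}\Big).
\end{aligned}
$$
By the choice of $\epsilon$ in (5), each of $K$, $K\sigma^2/\epsilon$ and $K\sigma^2\sqrt V\epsilon^{-3/2}$ is at most $\tau\epsilon$. Thus $\mathbb E[\text{(b)}]=\mathcal O(\tau\epsilon)$.

*Sum over the phases.* By (9), the expected regret of phase $\tau$ is
$$\mathcal O(\tau\epsilon)=\mathcal O\big(\sigma^{4/5}V^{1/5}K^{2/5}\tau^{3/5}+\sigma\sqrt{K\tau}+K\big).$$
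The first two terms form geometric sums over $\tau<T$. There are at most $\log_2(2T/K)$ phases, and the initial rounds cost at most $\tau_0<2K$. ∎

**Proof of Theorem 4.4.** In phase $\tau$, write $\ell=\log(12\tau^4/\delta)$. The phase has $K\le\tau$ arms, at most $\tau$ levels, and fewer than $2\tau$ cells over all depths. By Lemma A.2, the probability that some $Y_m$ exceeds the corresponding $\Delta_k$ is at most $2\tau^3\cdot6e^{-\ell}=\delta/\tau$. The sum of $\delta/\tau$ over the phases is at most $\delta$. We work on the event that no such excess occurs in any phase. On this event, term (a) of (9) vanishes.

Fix a phase. The window $h_{k,d}=h_k\le1+2\sigma^2\ell/\Delta_k^2$ does not depend on $d$. There are $2^d$ cells at depth $d$, so Lemma A.1(ii) gives
$$Q_{i,k,d}\le\min\Big\{2^d,\frac{3\kappa_{i,\tau}2^{-d}}{\Delta_k}\Big\}+2\cdot\mathbb 1\{2^{-d}>\Delta_k\}.$$
For $a\ge0$, splitting the sum at $2^d=\sqrt a$ shows that $\sum_{d\ge0}\min\{2^d,a2^{-d}\}\le4\sqrt a$. Also, at most $\log_2(2/\Delta_k)$ depths satisfy $2^{-d}>\Delta_k$. By (10),

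$$
\sum_{i=1}^KN_{i,k}=\mathcal O\left(\Big(1+\frac{\sigma^2\ell}{\Delta_k^2}\Big)\Big(K\log\frac2{\Delta_k}+\frac{\Gamma_\tau}{\sqrt{\Delta_k}}\Big)\right).\tag{11}
$$

Let
$$\eta=\max\Big\{K/\tau,\ \sigma\ell\sqrt{K/\tau},\ (\sigma^2\ell\,\Gamma_\tau/\tau)^{2/5}\Big\}\ge\epsilon.$$
Since $\sum_iN_{i,k}\le\tau$, the levels with $\Delta_k\le\eta$ contribute at most $14\tau\eta$ to (b). For the other levels, we use (11), $\Gamma_\tau\le K$ and $\log(2/\Delta_k)\le\ell$. Their contribution is of order
$$K\sum_k\Big(\Delta_k\log\frac2{\Delta_k}+\sqrt{\Delta_k}\Big)+\sum_{k:\Delta_k>\eta}\Big(\frac{\sigma^2\ell^2K}{\Delta_k}+\frac{\sigma^2\ell\,\Gamma_\tau}{\Delta_k^{3/2}}\Big)=\mathcal O\Big(K+\frac{\sigma^2\ell^2K}\eta+\frac{\sigma^2\ell\,\Gamma_\tau}{\eta^{3/2}}\Big).$$
By the choice of $\eta$, this is $\mathcal O(\tau\eta)$. So the pseudo-regret of the phase is
$$\mathcal O(\tau\eta)=\mathcal O\big(K+\sigma\ell\sqrt{K\tau}+(\sigma^2\ell\,\Gamma_\tau)^{2/5}\tau^{3/5}\big).$$
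Finally, $\ell=\mathcal O(\Lambda)$. Summing over the phases and adding the initial rounds completes the proof. ∎

**Proof of Corollary 4.5.** By (2), $\Gamma_\tau\le K\sqrt{V_{\boldsymbol\mu}}$, and a geometric sum gives the first bound.

For the second, let $\bar\gamma(l)=\max_i\gamma_i(l)$. This sequence is non-increasing, so $\tau\bar\gamma(\tau)^q\le\Upsilon_{\boldsymbol\mu}(T,q)$ for $\tau<T$. By (2), $\Gamma_\tau\le K\sqrt{\tau\bar\gamma(\tau)}$. Therefore
$$\Gamma_\tau^{2/5}\tau^{3/5}\le K^{2/5}\,\tau^{\frac45-\frac1{5q}}\,\Upsilon_{\boldsymbol\mu}(T,q)^{\frac1{5q}}.$$
For $q\ge1/2$, the exponent of $\tau$ is at least $2/5$, so the geometric sum has a universal constant. ∎

### A.3. Proofs of Section 4.3

We begin with the standard testing argument (Auer et al., 2002), stated for a gap that varies in time.

**Lemma A.4.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $J$ be an interval of $L$ rounds, and let $\phi:J\to[0,\Delta]$ with $\Delta\le\frac\sigma2\sqrt{K/L}$. Let $\boldsymbol\mu^0$ be an instance in which all arms have equal payoffs on $J$. For $i\in[K]$, let $\boldsymbol\mu^i$ agree with $\boldsymbol\mu^0$ up to the end of $J$, except that $\phi$ is added to arm $i$ on $J$. For every policy, the expected regret on $J$ under $\boldsymbol\mu^i$, averaged over $i$, is at least $\Phi/4$, where $\Phi=\sum_{t\in J}\phi(t)$.*

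*Proof.* Let $P_i$ be the law of the history up to the end of $J$ under $\boldsymbol\mu^i$. Let $n_i$ be the expected number of pulls of arm $i$ in $J$ under $P_0$. Define $G_i=\sum_{t\in J}\phi(t)\mathbb 1\{I_t=i\}\in[0,\Phi]$. Then $\sum_iG_i=\Phi$ and $\sum_in_i=L$.

The chain rule gives $\mathrm{KL}(P_0,P_i)\le n_i\Delta^2/(2\sigma^2)$. By Pinsker's inequality,
$$\mathbb E_i[G_i]\le\mathbb E_0[G_i]+\Phi\,\frac{\Delta\sqrt{n_i}}{2\sigma}.$$
The expected regret on $J$ under $\boldsymbol\mu^i$ is $\Phi-\mathbb E_i[G_i]$. By Jensen's inequality, its average over $i$ is at least
$$\Phi\Big(1-\frac1K-\frac\Delta{2\sigma}\sqrt{\frac LK}\Big)\ge\frac\Phi4.\qquad∎$$

**Proof of Theorem 4.6.** Let $x=\big(V^2T/(\sigma^2K)\big)^{1/5}$, so that
$$\sigma^{4/5}V^{1/5}K^{2/5}T^{3/5}=\sigma\sqrt{KTx}.$$

*Case $x<1$.* The maximum in the statement is $\sigma\sqrt{KT}$. Apply Lemma A.4 with $J=[T]$, $\boldsymbol\mu^0\equiv0$ and $\phi\equiv\frac\sigma2\sqrt{K/T}\le\frac12$. One of the resulting stationary instances has regret at least $\sigma\sqrt{KT}/8$.

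*Case $x\ge1$.* Since $\sigma^2\ge K/T$, we have $x\le(T/K)^{2/5}\le T/2$. Set
$$M=\lfloor x\rfloor,\qquad w=\Big\lfloor\frac T{2M}\Big\rfloor\ge\frac T{4M},\qquad\Delta=\frac V{4x^2}=\frac\sigma4\sqrt{\frac{Kx}T},\qquad s=\frac\Delta w.$$
Divide $[0,2Mw]$ into $M$ blocks of length $2w$. For $\boldsymbol z\in[K]^M$, define continuous piecewise linear payoffs that vanish at $0$, as follows.

- In block $m$, every arm other than $z_m$ has slope $(2(M-m)+1)s$.
- Arm $z_m$ has slope $(2(M-m)+2)s$ in the first half of block $m$, and slope $2(M-m)s$ in the second half.
- After the last block, all slopes are zero.

The slopes of each arm are non-negative and non-increasing, and they never exceed $2Ms$. So the payoffs and $\Upsilon_{\boldsymbol\mu}(T,1)$ are all at most $2Mw\cdot2Ms=4M^2\Delta\le V$. Each of these instances is therefore admissible.

All arms coincide at the endpoints of the blocks. In the $y$-th round of block $m$, arm $z_m$ exceeds the others by $\phi(y)=s\min\{y,2w-y\}\le\Delta$. These gaps sum to $w\Delta$ over the block. Since $x\le2M$ and $2w\le T/M$, we have $\Delta\le\frac\sigma2\sqrt{K/(2w)}$.

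Draw $\boldsymbol z$ uniformly at random, and apply Lemma A.4 to block $m$ conditionally on the other coordinates of $\boldsymbol z$. Each block contributes at least $w\Delta/4$ to the average regret. Hence some $\boldsymbol z$ gives regret at least
$$\frac{Mw\Delta}4\ge\frac{T\Delta}{16}=\frac{\sigma\sqrt{KTx}}{64}.\qquad∎$$
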